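# Discrete consensus-based optimization with random batches and balanced weights: a noise threshold independent of the number of particles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ko, Ha, Jin and Kim proved exponential consensus for the discrete consensus-based optimization (CBO) algorithm with random batches and heterogeneous noises. Their admissible noise level tends to zero as the number $N$ of particles grows. We remove this dependence for sub-Gaussian noises and $\Theta$-balanced weights, meaning that no weight exceeds $\Theta$ times the average of the other weights in its batch. A noise level $\zeta\le c/\log\Theta$ gives consensus at rate $\Theta^{-C}$, in expectation and almost surely. The constants depend only on the drift rate. This covers Gibbs weights for every bounded objective, and a regularized argmin rule for every objective. For a fixed batch size and large $\Theta$, the order $1/\log\Theta$ is optimal in the class of balanced weights: we construct weights for which large swarms diverge almost surely at a noise level of this order.

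## 1. Introduction

CBO is a gradient-free method for minimizing a function $L:\mathbb R^d\to\mathbb R$. Each particle drifts toward a weighted average of the swarm, under a noise proportional to its displacement from that average [11]. The version of Carrillo, Jin, Li and Zhu [3] uses componentwise noise and computes the averages inside random batches [8]. One can ask whether the particles reach consensus, whether they converge, and whether their limit is optimal. This paper concerns the first two questions for large swarms.

We use the model of Ko, Ha, Jin and Kim [9]. Let $\mathcal N=\{1,\dots,N\}$, $2\le P\le N$ and $\gamma\in(0,1)$. At time $n$, draw a uniformly random partition $\mathcal B^n$ of $\mathcal N$ into batches of size $P$, with one smaller batch if $P\nmid N$. Let $[i]_n$ be the batch containing $i$. The algorithm is

$$
\begin{aligned}
X^i_{n+1}&=X^i_n+\big(\gamma I+\operatorname{diag}(\eta_n^{i,1},\dots,\eta_n^{i,d})\big)(\bar X_n^{i,*}-X_n^i),\\
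\bar X_n^{i,*}&=\sum_{j\in[i]_n}\omega_{[i]_n,j}(X_n^1,\dots,X_n^N)\,X_n^j .
\end{aligned}\tag{1.1}
$$

The weights $\omega_{S,j}$ are measurable and nonnegative, and $\sum_{j\in S}\omega_{S,j}=1$. The partitions are independent. The noise arrays $(\eta_n^{i,l})_{i,l}$ are i.i.d. in $n$ and independent of the partitions. Initial data are deterministic; independent random data can be treated by conditioning.

The main theorem of [9] says that, for centered noises of sufficiently small variance, $\max_{i,j}\|X_n^i-X_n^j\|$ decays exponentially in expectation and almost surely. Its threshold does not depend on $d$, but it degenerates as $N\to\infty$. This leaves two questions.

- **(Q1)** For which weights can the noise level and the consensus rate be chosen independently of $N$?
- **(Q2)** How large can that noise level be?

**Definition 1.1.** Let $2\le\Theta<\infty$. The weights are *$\Theta$-balanced* if, at every configuration,

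$$
\omega_{S,j}\le\frac{\Theta}{|S|-1}\sum_{k\in S\setminus\{j\}}\omega_{S,k},\qquad j\in S,\quad 2\le |S|\le P .
$$

By convention, all weights are $\infty$-balanced. The noises have *level $\zeta$* if

$$
\mathbb P(|\eta_n^{i,l}|>u)\le2e^{-u^2/(2\zeta^2)}\qquad\text{for all }u>0,\ i,\ l .
$$

Centered Gaussian noises of variance $\zeta^2$ have level $\zeta$. We require neither zero mean nor independence between particles or coordinates. Set

$$
\Lambda:=\min\Big\{\log\Theta,\ \frac NP\log N\Big\},\qquad D_0:=\sum_{l=1}^d\max_{i,j}|X_0^{i,l}-X_0^{j,l}| .
$$

**Theorem 1.2 (Consensus and convergence).** *There are $c,C>0$, depending only on $\gamma$, with the following property. Suppose that the weights are $\Theta$-balanced with $\Theta\in[2,\infty]$, and that the noises have level $\zeta\le c/\Lambda$. Put $\lambda=e^{-C\Lambda}$.*

1. *For all $n\ge0$,*
$$
\mathbb E\max_{i,j}\|X_n^i-X_n^j\|\le4N^{1/20}D_0e^{-\lambda n},\qquad
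\frac1{N^2}\sum_{i,j}\mathbb E\|X_n^i-X_n^j\|\le4D_0e^{-\lambda n}.
$$
2. *There is a random vector $X_\infty$ such that, almost surely,*
$$
\limsup_{n\to\infty}\frac1n\log\max_i\|X_n^i-X_\infty\|\le-\lambda .
$$

*In particular, if $\Theta<\infty$, the condition $\zeta\le c/\log\Theta$ gives the rate $\Theta^{-C}$ for all $N$, $P$ and $d$.*

The new content is the entry $\log\Theta$ in $\Lambda$. The other entry comes from the mixing argument of [9], and is included so that the statement covers all weights. Theorem 4.1 gives a version under a moment condition, which also contains the finite-variance theorem of [9].

**Theorem 1.3 (Divergence).** *There is $C'=C'(\gamma)$, and for each $P\ge2$ there is $\zeta_0=\zeta_0(\gamma,P)>0$, with the following property. Let $d=1$, and let the noises be independent centered Gaussians of variance $\zeta^2$, where*

$$
0<\zeta\le\zeta_0,\qquad \Theta\ge e^{C'/\zeta}.
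$$

*For every sufficiently large multiple $N$ of $P$, there are $\Theta$-balanced weights such that, from any pairwise distinct initial positions,*

$$
\liminf_{n\to\infty}\frac1n\log\max_{i,j}|X_n^i-X_n^j|>0\qquad\text{almost surely.}
$$

For independent centered Gaussian noises, let $\zeta_*(\gamma,P,\Theta)$ be the largest level below which consensus holds for all $N$, $d$, initial data and $\Theta$-balanced weights. The two theorems give

$$
\frac{c}{\log\Theta}\le\zeta_*(\gamma,P,\Theta)\le\frac{C'}{\log\Theta}\quad\text{for }\Theta\ge\Theta_0(\gamma,P),\qquad \zeta_*(\gamma,P,\infty)=0. \tag{1.2}
$$

This holds for almost sure consensus and, by Fatou's lemma, for consensus in expectation. In particular, a threshold independent of $N$ is impossible without some restriction on the weights.

Section 2 gives examples and reviews earlier results. Section 3 studies the random batch interactions, and Section 4 adds the noises and proves Theorem 1.2. Section 5 proves Theorem 1.3. Section 6 lists remaining questions.

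**Notation.** For $z\in\mathbb R^N$, let $\bar z$ be its mean, and set

$$
\mathcal D(z)=\max_iz_i-\min_iz_i,\qquad \|z\|_s=\Big(\frac1N\sum_i|z_i|^s\Big)^{1/s}.
$$

The *density* of $H\subset\mathcal N$ is $|H|/N$. The *mates* of a particle are the other members of its batch. The $\sigma$-field $\mathcal F_n$ is generated by the partitions and noises before time $n$, and $\mathbb E_n=\mathbb E[\,\cdot\mid\mathcal F_n]$.

## 2. Preliminaries

### 2.1. Examples of balanced weights

*Gibbs weights.* Let $\omega_{S,j}\propto e^{-\beta L(X^j)}$, with $L$ bounded and measurable, and write $\operatorname{osc}L=\sup L-\inf L$. We can take $\Theta=\max\{2,e^{\beta\operatorname{osc}L}\}$. Theorem 1.2 therefore applies for all $N,P,d$ when

$$
\zeta\le\frac{c}{1+\beta\operatorname{osc}L}.
$$

*Regularized argmin.* Let $L$ be any measurable function and $0<\varepsilon\le1$. Give weight $1-\varepsilon$ to the best member of the batch, and spread the remaining weight $\varepsilon$ uniformly over the batch. We can take $\Theta=P/\varepsilon$, so $\zeta\le c/\log(P/\varepsilon)$ suffices for all $N$ and $d$.

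*The best two particles.* For the midpoint of the two best members of a batch, we can take $\Theta=P$.

For the exact argmin rule, $\Theta=\infty$.

### 2.2. Previous results

Ha, Jin and Kim [7] treated the full batch $P=N$ with a noise common to all particles, under the condition $(1-\gamma)^2+\zeta^2<1$.

Several later works treat the full batch with heterogeneous noises. Byeon, Ha and Won [2] give parameter conditions independent of $N$ for the argmin rule. They obtain consensus, for example, when the best value eventually stops improving. Gerber, Hoffmann, Kim and Vaes [5] consider continuous time and a bounded Lipschitz objective. For unit drift and anisotropic noise of strength $\sigma$, they prove decay of the centered $p$-th moment, uniformly in $N$, when

$$
(p-1)\sigma^2\big(1+e^{\beta\operatorname{osc}L/p}\big)^2<2 .
$$

See also [6] for stability at finite $N$, and [4] for regularized Gibbs weights.

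With a full batch, the weighted average cancels from the drift of $X^i-X^j$. With random batches it does not, and the empirical variance can increase in a step even without noise.

The closest work is [9]. It bounds the ergodicity coefficient of a product of $m$ transition matrices during which every pair of particles shares a batch. This requires $m\ge(N-1)/(P-1)$, and the bound carries the factor $\gamma(1-\gamma)^{m-1}$. For fixed $P$, the resulting threshold and rate are exponentially small in $N$.

From [9] we take the matrix formulation and the plan of perturbing a contraction over several steps. We replace the diameter by a Peetre $K$-functional [1], which is also related to the higher moment risk measures of [10]. No theorem about these objects is needed. The fact that an $s$-th moment reduces a weight ratio to its $s$-th root, used in (4.2), already appears in [5].

## 3. Discrete CBO with random batch interactions

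### 3.1. A matrix reformulation

Fix a coordinate $l$ and write $x_n=(X_n^{i,l})_i\in\mathbb R^N$. Put $b=\frac12\min\{\gamma,1-\gamma\}\le\frac14$. Truncating the noise to $[-b,b]$ gives

$$
\gamma+\eta_n^{i,l}=g_n^i+e_n^i,\qquad g_n^i\in[b,1-b],\qquad |e_n^i|=(|\eta_n^{i,l}|-b)_+ .
$$

Let $(\Omega_nz)_i=\sum_{j\in[i]_n}\omega_{[i]_n,j}z_j$. The weights here are always evaluated along the solution of (1.1), so $\Omega_n$ is a linear map. Then

$$
x_{n+1}=M_nx_n+R_n,\qquad M_n=I+\operatorname{diag}(g_n)(\Omega_n-I),\qquad R_n=\operatorname{diag}(e_n)(\Omega_n-I)x_n. \tag{3.1}
$$

The matrix $M_n$ is row-stochastic and $\mathcal F_{n+1}$-measurable. For $y\ge0$,

$$
(M_ny)_i\ge by_i,\qquad (M_ny)_i\ge b(\Omega_ny)_i. \tag{3.2}
$$

Write $\Pi_{m,n}=M_{m-1}\cdots M_n$ and $\Pi_{n,n}=I$.

Until the end of Proposition 3.6, assume $\Theta<\infty$. Set $\delta=1/(2\Theta)$ and $K=\min\{\Theta,P-1\}\ge1$. In a batch of size $p$, each weight is at most $\kappa_p:=\Theta/(\Theta+p-1)$, and

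$$
p\kappa_p\le\Theta,\qquad (p-1)\kappa_p\le K,\qquad \kappa_p\le1-\delta\ \text{ if }p\ge2. \tag{3.3}
$$

### 3.2. Two properties of random batches

The first property is that a sparse set rarely controls the batch of one of its members. Given $H\subset\mathcal N$ and a partition, call $i\in H$ *exposed* if its batch $S$ has at least two members and

$$
S\cap H=\{i\}\quad\text{or}\quad\kappa_{|S|}|S\cap H|\le\tfrac12 .
$$

Exposure does not depend on the weights. It implies that $S\setminus H$ has total weight at least $\delta$.

**Lemma 3.1.** *If $H$ has density $h$ and $i\in H$, then $\mathbb P(i\text{ is not exposed})\le5Kh$.*

*Proof.* The batch $S$ of $i$ is a singleton with probability at most $1/N\le Kh$. Condition on $|S|=p\ge2$. The number $Y$ of mates of $i$ in $H$ has mean at most $(p-1)h$. If $i$ is not exposed, then $Y\ge1$ and $2\kappa_pY\ge\kappa_p(Y+1)>1/2$. By Markov's inequality, this has probability at most $4\kappa_p(p-1)h\le4Kh$. ∎

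The second property is that two sets which are not sparse share many batches.

**Lemma 3.2.** *If $H^+$ and $H^-$ have densities $h^\pm\ge1/(10K)$, then*

$$
\mathbb E\sum_{S\in\mathcal B^0}\min\Big\{\frac{|S\cap H^+|}{|H^+|},\frac{|S\cap H^-|}{|H^-|}\Big\}\ge\frac1{2500}.
$$

*Proof.* We use a moment argument of Paley–Zygmund type. Let $S$ be a uniform $P$-subset of $\mathcal N$, and put $\xi^\pm=|S\cap H^\pm|/(Ph^\pm)$. Since $\lfloor N/P\rfloor P/N\ge1/2$, the batches of size $P$ contribute at least $\frac12\mathbb E\min\{\xi^+,\xi^-\}$ to the sum.

Two indices, equal or not, both lie in $S$ with probability at least $P(P-1)/(N(N-1))$. Hence $\mathbb E\xi^+\xi^-\ge1/2$. The $k$-th factorial moment of $|S\cap H^\pm|$ is at most $(Ph^\pm)^k$, and $Ph^\pm\ge1/10$. Thus $\mathbb E(\xi^\pm)^3\le1+30+100=131$.

Now $\xi^+\xi^-\le(\min\xi^\pm)^{1/2}(\max\xi^\pm)^{3/2}$. The Cauchy–Schwarz inequality gives $\frac14\le262\,\mathbb E\min\xi^\pm$. The expectation in the statement is therefore at least $1/2096$. ∎

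### 3.3. A relaxed diameter

In a large swarm, some particles receive a large noise at every step. We therefore use a functional that charges little for a small set of outliers. Put

$$
s=\frac1b\log\frac{16\Theta^2}{b},\qquad A=\frac{32s}{b\delta},\qquad
\mathcal W(z)=\inf_{z=u+v}\big\{\mathcal D(u)+A\|v\|_s\big\}.
$$

Since $b\le1/4$ and $\Theta\ge2$,

$$
s\ge20,\qquad\Theta^{1/s}\le2,\qquad\Theta2^{-s}\le\Theta(1-b)^s\le\frac{b\delta}8,\qquad e^s\ge\max\{2A,200\Theta^2\}. \tag{3.4}
$$

For $2A\le e^s$, multiply the bounds $128\Theta/b\le e^{2bs}\le e^{s/2}$ and $s\le e^{s/2}$.

The functional $\mathcal W$ is a seminorm. Any decomposition $z=u+v$ satisfies $\|z-\bar z\|_s\le\mathcal D(u)+2\|v\|_s$, so

$$
\|z-\bar z\|_s\le\mathcal W(z)\le\mathcal D(z)\le2N^{1/s}\mathcal W(z). \tag{3.5}
$$

**Lemma 3.3.** *For $\mathcal F_n$-measurable vectors $v$ and $z$,*

$$
\mathbb E_n\mathcal W(M_nv)\le(A-4)\|v\|_s,\qquad \mathbb E_n\mathcal W(M_nz)\le\mathcal W(z).
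$$

*Proof.* Condition on $\mathcal F_n$, drop the time index, and normalize $\|v\|_s=1$. The set $H=\{i:|v_i|>2\}$ has density $h\le2^{-s}$. Put $w=|v|\mathbf 1_H$. The entries of $M(v\mathbf 1_{H^c})$ lie in $[-2,2]$, so

$$
\mathcal W(Mv)\le4+A\|Mw\|_s .
$$

For $i\notin H$ we have $(Mw)_i\le(1-b)(\Omega w)_i$. By (3.3), the column sums of $\Omega$ are at most $\Theta$. Jensen's inequality gives

$$
\sum_{i\notin H}(Mw)_i^s\le\Theta(1-b)^s\sum_jw_j^s,\qquad
\sum_{i\in H}(Mw)_i^s\le\sum_{j\in H}w_j^s\sum_{i\in H}M_{ij}.
$$

Fix $j\in H$. Let $S$ be its batch and $Y$ its number of mates in $H$. Then

$$
\sum_{i\in H}M_{ij}=1-g^j(1-\omega_{S,j})+\omega_{S,j}\sum_{i\in S\cap H,\ i\ne j}g^i
\le1-b\delta\mathbf 1_{\{|S|\ge2\}}+\kappa_{|S|}Y .
$$

The right side has expectation at most $1-b\delta/2+Kh$. By (3.4), it follows that $\mathbb E\|Mw\|_s^s\le1-b\delta/4$. Hence $\mathbb E\|Mw\|_s\le1-b\delta/(4s)=1-8/A$, which proves the first inequality.

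For the second, write $z=u+v$ and use $\mathcal W(Mu)\le\mathcal D(Mu)\le\mathcal D(u)$. Then take the infimum over $v\in\mathbb Q^N$. ∎

### 3.4. Contraction

Set

$$
t=\lceil5000s\rceil,\qquad T=3t,\qquad\rho=\delta^2b^{3t}/32. \tag{3.6}
$$

**Lemma 3.4.** *Let $y\ge0$ and $H\subset\mathcal N$ be $\mathcal F_n$-measurable. Suppose that $H$ has density $h$ and that $y_i\ge\theta$ for $i\notin H$. There is an $\mathcal F_{n+t}$-measurable set $H'$, of density $h'$, such that*

$$
(\Pi_{n+t,n}y)_i\ge\delta b^t\theta\quad(i\notin H'),\qquad \mathbb E_nh'\le h(5Kh)^t .
$$

*Proof.* Let $H'$ consist of the members of $H$ that are exposed in none of the $t$ partitions. Exposure always refers to the same set $H$. The partitions are independent, so Lemma 3.1 gives the bound on $\mathbb E_nh'$.

By (3.2), the entries outside $H$ are at least $b^k\theta$ after $k$ steps. If $i\in H$ is exposed in step $k+1$, its entry after that step is therefore at least $\delta b^{k+1}\theta$. Each later step preserves at least the fraction $b$ of this entry. ∎

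**Lemma 3.5.** *For every $\mathcal F_n$-measurable $u$, we have $\mathbb E_n\mathcal W(\Pi_{n+T,n}u)\le(1-\rho)\mathcal D(u)$.*

*Proof.* After conditioning and rescaling, assume $n=0$, $u\in[0,1]^N$ and $\mathcal D(u)=1$. Put $u^{(k)}=\Pi_{k,0}u\in[0,1]^N$.

*Step A (Few particles stay near one of the two endpoints).* Call a batch of $\mathcal B^k$ *high* if its weighted average of $u^{(k)}$ is at least $1/2$, and *low* otherwise. Let $H_k^+$ be the set of particles whose batches were high at all times before $k$. Define $H_k^-$ in the same way with low batches. Let $h_k^\pm$ be the densities of these sets. By (3.2),

$$
u_i^{(t)}\ge b^t/2\quad(i\notin H_t^-),\qquad 1-u_i^{(t)}\ge b^t/2\quad(i\notin H_t^+).
$$

Consider the decreasing events $\mathcal E_k=\{\min h_k^\pm>1/(10K)\}$. On $\mathcal E_k$, let $O_k$ be the sum in Lemma 3.2 for the sets $H_k^\pm$ and the partition $\mathcal B^k$. A high batch removes all its members from $H_k^-$, and a low batch removes all its members from $H_k^+$. Hence

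$$
\Big(1-\frac{h_{k+1}^+}{h_k^+}\Big)+\Big(1-\frac{h_{k+1}^-}{h_k^-}\Big)\ge O_k .
$$

Both terms are nonnegative, and one is at least $O_k/2$. Thus $h_{k+1}^+h_{k+1}^-\le(1-O_k/2)h_k^+h_k^-$. Lemma 3.2 gives, by induction,

$$
\mathbb E\big[h_k^+h_k^-\mathbf 1_{\mathcal E_k}\big]\le e^{-k/5000}.
$$

Consequently $\mathbb P(\mathcal E_t)\le100K^2e^{-s}\le1/2$. Outside $\mathcal E_t$, one of the vectors $u^{(t)}$ and $1-u^{(t)}$ is at least $b^t/2$ off a set of density at most $1/(10K)$. Call this vector $y$. The choice is $\mathcal F_t$-measurable.

*Step B (Thinning the exceptional set).* Apply Lemma 3.4 to $y$. By Markov's inequality, with conditional probability at least $1/2$ the new exceptional density satisfies $5Kh'\le2^{-t}$. On this event, apply the lemma again. With conditional probability at least $1/2$, the next density is at most $2h'2^{-t^2}\le2^{-t^2}$.

Thus, with probability at least $1/8$, one of the vectors $u^{(T)}$ and $1-u^{(T)}$ is at least $\theta:=\delta^2b^{3t}/2$ off a set of density at most $2^{-t^2}$. Call this vector $y'$, and write $y'=\max\{y',\theta\}-(\theta-y')_+$. Then

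$$
\mathcal W(u^{(T)})=\mathcal W(y')\le1-\theta+A\theta2^{-t^2/s}\le1-\theta/2,
$$

because $2^{t^2/s}\ge e^s\ge2A$. In all cases $\mathcal W(u^{(T)})\le1$. Hence $\mathbb E\mathcal W(u^{(T)})\le1-\theta/16=1-\rho$. ∎

**Proposition 3.6.** *For every $\mathcal F_n$-measurable $z$,*

$$
\mathbb E_n\mathcal W(M_nz)\le\mathcal W(z),\qquad\mathbb E_n\mathcal W(\Pi_{n+T,n}z)\le(1-\rho)\mathcal W(z). \tag{3.7}
$$

*Proof.* The first bound is in Lemma 3.3. For the second, let $z=u+v$. Apply Lemma 3.5 to $u$. To $v$, apply the first inequality of Lemma 3.3 in the first step and the second inequality in the remaining steps. This gives

$$
\mathbb E_n\mathcal W(\Pi_{n+T,n}z)\le(1-\rho)\mathcal D(u)+(A-4)\|v\|_s .
$$

Since $\rho\le e^{-s}\le4/A$, taking the infimum over $v\in\mathbb Q^N$ finishes the proof. ∎

For arbitrary weights we use the following form of the mixing argument of [9].

**Proposition 3.7.** *For any weights, (3.7) holds with $\mathcal W$ replaced by $\mathcal D$, and with $T=\lceil8(N/P)\log N\rceil$ and $\rho=b^T/4$.*

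*Proof.* Stochastic matrices do not increase $\mathcal D$. A given pair shares a batch with probability at least $(P-1)/(2(N-1))\ge P/(4N)$. By a union bound, all pairs meet within $T$ steps with probability at least $1/2$.

Rescale $z$ to $[0,1]^N$ and define $H_T^\pm$ as in Step A. These sets are disjoint, and a member of one has never met a member of the other. If all pairs have met, one of the sets is therefore empty. By (3.2), the diameter is then at most $1-b^T/2$. ∎

## 4. Consensus analysis with heterogeneous noises

We use either of the following two choices of parameters.

- **Choice I** (for $\Theta<\infty$). Take $\mathcal W$ and $s$ from Section 3.3, $T$ and $\rho$ from (3.6), and $B=3A$.
- **Choice II** (for any weights). Take $\mathcal W=\mathcal D$, $s=1$, $T$ and $\rho$ from Proposition 3.7, and $B=2N$.

In Choice I, the numbers $s,T,\rho,B$ depend only on $\gamma$ and $\Theta$.

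**Theorem 4.1.** *For either choice, suppose that*

$$
\varepsilon:=\max_{i,l}\big(\mathbb E(|\eta_0^{i,l}|-b)_+^s\big)^{1/s}\le\frac{\rho}{4BT}. \tag{4.1}
$$

*Then conclusions 1 and 2 of Theorem 1.2 hold with $\lambda=\rho/(2T)$.*

*Proof.* *Step A (The remainder).* In Choice I, Jensen's inequality and the column sums of $\Omega_n$ give $\|\Omega_nz\|_s\le\Theta^{1/s}\|z\|_s\le2\|z\|_s$. Since $\Omega_n$ fixes constant vectors,

$$
\|(\Omega_n-I)x_n\|_s\le3\|x_n-\bar x_n\|_s\le3\mathcal W(x_n). \tag{4.2}
$$

The vector $e_n$ is independent of $(\mathcal F_n,\mathcal B^n)$. Hence $\mathbb E_n\|R_n\|_s\le3\varepsilon\mathcal W(x_n)$. Using $\mathcal W\le A\|\cdot\|_s$, we obtain

$$
\mathbb E_n\mathcal W(R_n)\le B\varepsilon\,\mathcal W(x_n). \tag{4.3}
$$

In Choice II, (4.3) follows from $\mathcal D(R_n)\le2\mathcal D(x_n)\sum_i|e_n^i|$.

*Step B (Decay in expectation).* Put $w_n=\mathbb E\mathcal W(x_n)$. By (3.1), (3.7) and (4.3), we have $w_{n+1}\le(1+B\varepsilon)w_n$. Iterating (3.1) gives

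$$
x_{n+T}=\Pi_{n+T,n}x_n+\sum_{k=n}^{n+T-1}\Pi_{n+T,k+1}R_k .
$$

The vector $R_k$ is $\mathcal F_{k+1}$-measurable, so (3.7) applies to every term. Thus

$$
w_{n+T}\le(1-\rho)w_n+B\varepsilon\sum_{k=n}^{n+T-1}w_k\le\big((1+B\varepsilon)^T-\rho\big)w_n\le(1-\rho/2)w_n .
$$

Here we used $(1+B\varepsilon)^T\le e^{\rho/4}\le1+\rho/2$. It follows that

$$
w_n\le e^{\rho/4}e^{-(\rho/2)\lfloor n/T\rfloor}w_0\le2e^{-\lambda n}\mathcal D(x_0).
$$

In both choices, $\mathcal D(z)\le2N^{1/20}\mathcal W(z)$ and $N^{-2}\sum_{i,j}|z_i-z_j|\le2\mathcal W(z)$. For Choice I these follow from (3.5). Summing over the coordinates proves conclusion 1.

*Step C (Almost sure convergence).* We have $\mathbb E\max_i|x_{n+1}^i-x_n^i|\le(1+N\varepsilon)\mathbb E\mathcal D(x_n)$. For $0<\lambda'<\lambda$, the series

$$
\sum_ne^{\lambda'n}\Big(\mathcal D(x_n)+\max_i|x_{n+1}^i-x_n^i|\Big)
$$

therefore has finite expectation, and is finite almost surely. All entries of $x_n$ then converge to one limit, with error $O(e^{-\lambda'n})$. Apply this to each coordinate, and let $\lambda'\uparrow\lambda$ along a sequence. ∎

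**Remark 4.2.** Since $(|\eta|-b)_+\le\eta^2/(4b)$, Choice II recovers the consensus theorem of [9] for noises of small finite variance.

*Proof of Theorem 1.2.* Use Choice I if $\Lambda=\log\Theta$, and Choice II otherwise. We have $\Lambda\ge\log2$, and in the second case also $N\le e^\Lambda$. The definitions therefore give a constant $C=C(\gamma)$ such that

$$
s\le C\Lambda,\qquad4BT/\rho\le e^{C\Lambda}.
$$

For a noise of level $\zeta$,

$$
\mathbb E(|\eta|-b)_+^s\le2e^{-b^2/(2\zeta^2)}\int_0^\infty su^{s-1}e^{-bu/\zeta^2}\,du\le2e^{-b^2/(2\zeta^2)}\Big(\frac{s\zeta^2}b\Big)^s .
$$

If $\zeta\le c/\Lambda$, then $s\zeta^2\le Cc^2/\Lambda$, and so

$$
\varepsilon\le\frac{2s\zeta^2}{b}\exp\Big(-\frac{b^2}{2s\zeta^2}\Big)\le\frac{2Cc^2}{b\log2}\exp\Big(-\frac{b^2\Lambda}{2Cc^2}\Big).
$$

For sufficiently small $c=c(\gamma)$, this is at most $e^{-C\Lambda}$. Thus (4.1) holds. Finally, $\rho/(2T)\ge e^{-C\Lambda}$. ∎

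## 5. Sharpness of the noise threshold

We construct weights under which a small group stays below the rest of the swarm. Rarely, a particle that meets this group is thrown upward by the noise. That particle then attracts others, which attract others in turn, until the bulk of the swarm has moved away from the low group.

### 5.1. The weights

In this section $d=1$, $P$ divides $N$, and the noises are independent centered Gaussians of variance $\zeta^2$. We keep $b$ and give new meanings to $t,T,\delta$:

$$
t=\lceil e^{1/\zeta}\rceil,\quad k=\lceil7/\zeta\rceil+1,\quad\Delta=b^k,\quad J=\lceil9\Delta^{-2}\rceil,\quad T=(J+1)(kt+1),
$$
$$
q=T^{-2},\quad\delta=T^{-3},\quad\sigma=10\delta,\quad\nu=4Pq,\quad\mu=e^{-6/\zeta^2},\quad\epsilon=\mu^2 .
$$

For $\zeta\le1$ we have $e^{1/\zeta}\le T\le e^{C_1/\zeta}$, where $C_1=C_1(\gamma)$. For small $\zeta$ we also have $\mathbb P(\eta\le-3)\ge e^{-5/\zeta^2}$. We can therefore choose $\zeta_0(\gamma,P)$ so that every $\zeta\le\zeta_0$ satisfies

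$$
\begin{gathered}
P\le e^{1/\zeta},\qquad\nu T\le10^{-3},\qquad10\sigma T\le\Delta/3,\qquad T\epsilon\le\mu/100,\qquad e^{-t/40}\le q,\\
\mathbb P(|\eta|>b)\le q,\qquad q\,\mathbb P(\eta\le-3)\ge20\mu,\qquad(t/20)^{k-1}\mu\ge1 .
\end{gathered}\tag{5.1}
$$

Fix such a $\zeta$. From now on, constants in $O(\cdot)$ may depend on $\gamma,P,\zeta$, but not on $N$ or the configuration.

Order the particles by position, breaking ties by index. Let $G_n$ be the set of the $\lfloor2qN\rfloor$ lowest particles at time $n$. The *leader* of a batch is its lowest member if the batch meets $G_n$, and its highest member otherwise. Give the leader weight $1-\delta$, and each other member weight $\delta/(P-1)$. Batches of other sizes never occur, and we give them uniform weights.

These weights depend only on the batch and the current configuration. They are $(P/\delta)$-balanced, and $P/\delta\le e^{C'/\zeta}$ with $C'=3C_1+1$. They are invariant under translations and positive dilations of the configuration.

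Let $Q(x)\le\mathcal D(x)$ be the length of the shortest closed interval containing all but at most $qN$ particles.

### 5.2. Growth over a fixed time interval

**Lemma 5.1.** *Let $E,F,Z\subset\mathcal N$ be $\mathcal F_n$-measurable, with densities $e,f,z$. Let $\Gamma\subset\mathbb R$ be a Borel set with $\mathbb P(\eta\in\Gamma)=p$. With conditional probability $1-O(1/N)$, both of the following hold.*

1. *The particles $i\in E$ with $\eta_n^i\in\Gamma$ and no mate in $Z$ have density at least $ep(1-Pz)-\epsilon$.*
2. *The particles $i\in E$ with $\eta_n^i\in\Gamma$, one mate in $F$, and all remaining mates outside $Z$ have density at least $efp(1-Pz)-\epsilon$.*

*Proof.* List the mates of each particle in random order. For two given particles, the joint law of the two lists is within $O(1/N)$, in total variation, of the law of $2(P-1)$ independent uniform indices. Their noises are independent.

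Each density thus has variance $O(1/N)$. The two means are at least $ep(1-z)^{P-1}-O(1/N)$ and $efp(1-z)^{P-2}-O(1/N)$. Chebyshev's inequality gives the result. ∎

**Lemma 5.2.** *If $Q(x_0)>0$, then $\mathbb P\big(\max_{n\le T}Q(x_n)\ge2Q(x_0)\big)=1-O(1/N)$.*

*Proof.* Normalize so that $Q(x_0)=1$ and $0$ is a median of $x_0$. Take $N$ large enough that $|G_n|\ge1.3qN$. Define

$$
\varphi_n(y)=\frac1N\big|\{i:x_n^i\ge y-n\sigma\}\big|,\qquad\psi_n(y)=\frac1N\big|\{i\in G_n:x_n^i\le y+n\sigma\}\big|,
$$

and put $Z_n=G_n\cup\{i:|x_n^i|>3\}$. Note that $\psi_n(y)$ is the minimum of $|G_n|/N$ and the density of $\{i:x_n^i\le y+n\sigma\}$.

We apply Lemma 5.1 below with $Z=Z_n$. The levels $y$ that occur belong to a fixed finite set, so there are $O(1)$ applications. All of them succeed with probability $1-O(1/N)$. On this event, we suppose that $Q(x_n)<2$ for all $n\le T$ and derive a contradiction.

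*Step A (One-step inequalities).* Suppose that $Z_n$ has density at most $3q$. We claim that, for $h>0$ and whenever the displayed levels lie in $[-1,6]$,

$$
\varphi_{n+1}(y)\ge(1-\nu)\varphi_n(y)-\epsilon,\qquad\psi_{n+1}(y)\ge(1-\nu)\psi_n(y)-\epsilon, \tag{5.2}
$$

$$
\varphi_{n+1}(y+bh)\ge(1-\nu)\Big[\varphi_n(y+bh)+\varphi_n(y+h)\big(\varphi_n(y)-\varphi_n(y+bh)-2q\big)_+\Big]-2\epsilon. \tag{5.3}
$$

If also $h\ge\Delta/3$, we claim that

$$
\varphi_{n+1}(y+h)\ge(1-\nu)\,\mathbb P(\eta\le-3)\,(\varphi_n(y)-2q)\,\psi_n(y-h)-\epsilon. \tag{5.4}
$$

Write $y'=y-n\sigma\in[-2,6]$, and let $m$ denote the weighted average of the batch under consideration. For (5.2) and (5.3), take $\Gamma=[-b,b]$. Then $\gamma+\eta\in[b,1-b]$ for $\eta\in\Gamma$, and $p(1-3Pq)\ge1-\nu$.

For (5.2), suppose that $x_n^i\ge y'$ and that $i$ has no mate in $Z_n$. If $i\in G_n$, it is the lowest member of its batch, so $m\ge y'$. Otherwise the leader is the highest member, so $m\ge(1-\delta)y'-3\delta\ge y'-\sigma$. In both cases $x_{n+1}^i\ge y'-\sigma$.

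Similarly, a particle counted by $\psi_n(y)$ with no mate in $Z_n$ leads its batch. It ends the step at or below $y+(n+1)\sigma$. Lemma 5.1 now gives (5.2).

For (5.3), put $E=\{i:y'\le x_n^i<y'+bh\}$ and $F=\{i:x_n^i\ge y'+h\}$. If $F$ meets $G_n$, then $E\subset G_n$, and (5.3) follows from (5.2). Otherwise, consider $i\in E\setminus G_n$ with one mate in $F$ and the rest outside $Z_n$. Its leader is the highest member of the batch. Thus $m\ge y'+h-\sigma$, and $x_{n+1}^i\ge y'+bh-\sigma$. These particles are distinct from those counted in (5.2) at level $y+bh$, and adding the two counts proves (5.3).

For (5.4), take $\Gamma=(-\infty,-3]$. Consider $i\notin G_n$ with $x_n^i\ge y'$, one mate counted by $\psi_n(y-h)$, and the remaining mates outside $Z_n$. The first mate is the leader. Since $h\ge10\sigma T$,

$$
x_n^i-m\ge(1-\delta)(h-2n\sigma)-5\delta\ge h/2 .
$$

As $\gamma+\eta_n^i\le-2$, we get $x_{n+1}^i\ge y'+h$. This proves (5.4).

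We now check the assumption on $Z_n$ by induction. As long as (5.2) applies, (5.1) has the following consequences up to time $T$:

- each of $\varphi_n(y)$ and $\psi_n(y)$ decreases by at most $2\nu$ per step;
- once one of them has a value of at least $\mu$, it retains at least $0.9$ times that value.

Initially $\varphi_0(0)\ge1/2$ and $\psi_0(0)\ge1.3q$. If the assumption holds before time $n$, then both $\varphi_n(0)$ and $\psi_n(0)$ exceed $q$. An interval realizing $Q(x_n)<2$ must then contain a point $\ge-n\sigma$ and a point $\le n\sigma$. It therefore lies in $[-3,3]$. Hence $Z_n$ has density at most $3q$.

*Step B (A small group lifts the bulk).* Let $0\le y<y+h\le6$ and $n+kt\le T$. We claim that

$$
\varphi_n(y)\ge0.4,\quad\varphi_n(y+h)\ge\mu\quad\Longrightarrow\quad\varphi_{n+kt}(y+\Delta h)\ge\varphi_n(y)-4\nu kt. \tag{5.5}
$$

Put $a=\varphi_n(y)-2\nu kt-2q$, and divide the time interval into $k$ rounds of length $t$. Suppose that $\varphi(y+h')\ge f\ge\mu$ at the start of a round, where $0<h'\le h$. This density stays above $f/2$ during the round. Let $u_r$ be the value of $\varphi(y+bh')$ after $r$ steps of the round. By (5.3),

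$$
u_{r+1}\ge(1-\nu)\big[(1-f/2)u_r+af/2\big]-2\epsilon .
$$

Since $(1-\nu)^ta\ge1/4$, we obtain

$$
u_t\ge(1-\nu)^ta\,(1-e^{-tf/2})-2t\epsilon\ge\tfrac1{20}\min\{1,tf\}. \tag{5.6}
$$

Apply this with $h'=h,bh,\dots,b^{k-2}h$. By the last condition in (5.1), $\varphi(y+b^{k-1}h)\ge1/20$ after $k-1$ rounds. In the last round, the first inequality in (5.6) gives

$$
u_t\ge a-\nu t-e^{-t/40}-2t\epsilon\ge\varphi_n(y)-4\nu kt .
$$

This proves (5.5).

*Step C (Opening a gap).* Say that there is a *gap $(y_-,y)$ at time $n$* if

$$
\psi_r(y_-)>q\quad\text{for all }n\le r\le T,\qquad\varphi_n(y)\ge\tfrac12-4\nu n .
$$

Since $Q(x_0)=1$, more than $qN$ particles start outside $[-1/3,1/3]$. There are two cases.

If at least $0.1qN$ particles start above $1/3$, apply (5.5) with $y=0$ and $h=1/3$. This gives a gap $(0,\Delta/3)$ at time $kt$.

Otherwise $f:=\psi_0(-1/3)\ge0.9q$. Let $F$ be the set counted by $f$. Consider the following two disjoint groups of particles, all with $|\eta_0^i|\le b$:

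- members of $F$ with no mate in $Z_0$;
- particles $i\notin G_0$ with $x_0^i\le0$, one mate in $F$, and the remaining mates outside $Z_0$.

All these particles have a leader in $F$, and end the step at or below $-b/3+\sigma$. Their density is at least $(1-\nu)f(3/2-2q)-2\epsilon\ge1.3q$. Hence $\psi_1(-\Delta/3)\ge1.3q$, and there is a gap $(-\Delta/3,0)$ at time $1$.

*Step D (Widening the gap).* Keep the lower level $y_-$ found in Step C. Suppose that there is a gap $(y_-,y)$ at time $n\le T-kt-1$, of width $h=y-y_-\in[\Delta/3,3)$. By (5.4) and (5.1),

$$
\varphi_{n+1}(y+h)\ge\tfrac14q\,\mathbb P(\eta\le-3)-\epsilon\ge\mu .
$$

By (5.5), there is a gap $(y_-,y+\Delta h)$ at time $n+1+kt$. Its width is $(1+\Delta)h$.

Since $(1+\Delta)^J\Delta/3\ge3$, at most $J$ repetitions give a gap of width at least $3$ at some time $n\le T$. More than $qN$ particles are then at or below $y_-+\sigma T$, and more than $qN$ are at or above $y_-+3-\sigma T$. Thus $Q(x_n)\ge3-2\sigma T>2$, a contradiction. ∎

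### 5.3. Almost sure divergence

It remains to bound the loss on the exceptional event in Lemma 5.2.

**Lemma 5.3.** *For large $N$, if $Q(x_0)>0$ and $0<u\le1/10$, then $\mathbb P\big(Q(x_1)\le uQ(x_0)\big)=O(N^2u)$.*

*Proof.* Normalize $Q(x_0)=1$. Suppose that an interval $I$ of length $u$ contains all but at most $qN$ entries of $x_1$. Its $1/3$-neighborhood has length less than $1$, so it misses more than $qN$ entries of $x_0$. Some particle $i$ therefore moves from outside this neighborhood into $I$. Choosing $j\ne i$ with $x_1^j\in I$, we have

$$
|x_1^j-x_0^i|\ge1/3,\qquad|x_1^i-x_1^j|\le u .
$$

Fix $i$ and $j$, and condition on the partition and all noises except $\eta_0^i$. Then $w=x_1^j-x_0^i$ is fixed, and $x_1^i-x_0^i=(\gamma+\eta_0^i)v$ for a fixed $v$. The displayed event forces $v\ne0$ and

$$
\gamma+\eta_0^i\in(w/v)\,[1-3u,1+3u].
$$

The density $f$ of $\gamma+\eta_0^i$ satisfies $\sup_r|r|f(r)<\infty$. This event therefore has probability $O(u)$, uniformly in $w/v\neq0$. Sum over $i$ and $j$. ∎

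*Proof of Theorem 1.3.* Distinct initial positions give $Q(x_0)>0$. By Lemma 5.3, almost surely $Q(x_n)>0$ for all $n$. Moreover,

$$
Y_n:=\Big(\log\frac{Q(x_n)}{Q(x_{n+1})}\Big)_+\qquad\text{satisfies}\qquad\mathbb E_nY_n^2=O(\log^2N).
$$

Put $\tau_0=0$. Let $\tau_{j+1}$ be the first $n\in(\tau_j,\tau_j+T]$ with $Q(x_n)\ge2Q(x_{\tau_j})$, or $\tau_j+T$ if there is none. Define

$$
\xi_j=\min\Big\{\log2,\ \log\frac{Q(x_{\tau_{j+1}})}{Q(x_{\tau_j})}\Big\}.
$$

By Lemma 5.2 and the strong Markov property, $\xi_j=\log2$ with conditional probability $1-O(1/N)$. In all cases $\xi_j\ge-\sum_{r=0}^{T-1}Y_{\tau_j+r}$. The Cauchy–Schwarz inequality gives, for large $N$,

$$
\mathbb E[\xi_j\mid\mathcal F_{\tau_j}]\ge\log2-O(N^{-1/2}\log N)\ge\tfrac12 .
$$

The second moments of $\xi_j$ are bounded in $j$. The strong law for martingale differences therefore gives

$$
\liminf_{j\to\infty}\frac1j\log Q(x_{\tau_j})\ge\frac12\qquad\text{almost surely.}
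$$

Finally, $1\le\tau_{j+1}-\tau_j\le T$, and $Y_n/n\to0$ almost surely by the Borel–Cantelli lemma. Hence $\liminf_nn^{-1}\log Q(x_n)\ge1/(2T)$. The theorem follows from $\mathcal D\ge Q$. ∎

## 6. Summary and remaining questions

For $\Theta<\infty$ and sub-Gaussian noises, random batch CBO reaches consensus with a noise threshold and an exponential rate independent of $N$, $P$ and $d$. By Markov's inequality, $\Theta^C\log\big(4N^{1/20}D_0/(r\alpha)\big)$ steps suffice to bring the diameter below $r$ with probability at least $1-\alpha$. For fixed $P$ and large $\Theta$, (1.2) gives the exact order of the threshold over the class of balanced weights.

Several questions are not settled here.

1. The weights in Theorem 1.3 are not Gibbs weights. A particular objective may allow more noise.
2. For the exact argmin rule, and for Gibbs weights with an unbounded objective, the threshold in Theorem 1.2 still depends on $N$.
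3. The constants are far from optimal and degenerate as $\gamma\to0$. The result therefore does not cover the continuous-time limit or the parameters simulated in [9].
4. We give no estimate on the optimality of the limit $X_\infty$.

## References

[1] J. Bergh and J. Löfström, *Interpolation Spaces: An Introduction*, Springer, 1976.

[2] J. Byeon, S.-Y. Ha and J.-H. Won, *Discrete consensus-based optimization*, arXiv:2403.03430.

[3] J. A. Carrillo, S. Jin, L. Li and Y. Zhu, *A consensus-based global optimization method for high dimensional machine learning problems*, ESAIM Control Optim. Calc. Var. 27 (2021), S5.

[4] Y.-P. Choi, S. Lee and S. Song, *A modified consensus-based optimization model: consensus formation and uniform-in-time propagation of chaos*, arXiv:2511.19116.

[5] N. Gerber, F. Hoffmann, D. Kim and U. Vaes, *Uniform-in-time propagation of chaos for consensus-based optimization*, arXiv:2505.08669.

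[6] S. Göttlich, J. Heieck and A. Neuenkirch, *Exponential stability of finite-$N$ consensus-based optimization*, arXiv:2510.19565.

[7] S.-Y. Ha, S. Jin and D. Kim, *Convergence and error estimates for time-discrete consensus-based optimization algorithms*, Numer. Math. 147 (2021); arXiv:2003.05086.

[8] S. Jin, L. Li and J.-G. Liu, *Random batch methods (RBM) for interacting particle systems*, J. Comput. Phys. 400 (2020), 108877.

[9] D. Ko, S.-Y. Ha, S. Jin and D. Kim, *Convergence analysis of the discrete consensus-based optimization algorithm with random batch interactions and heterogeneous noises*, Math. Models Methods Appl. Sci. 32 (2022); arXiv:2107.14383. Presented by D. Ko at the Analysis and PDE seminar, 13 April 2022.

[10] P. Krokhmal, *Higher moment coherent risk measures*, Quant. Finance 7 (2007), 373–387.

[11] R. Pinnau, C. Totzeck, O. Tse and S. Martin, *A consensus-based model for global optimization and its mean-field limit*, Math. Models Methods Appl. Sci. 27 (2017), 183–204.
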